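\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newcommand{\pr}{{\rm pr}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\convergeto}{\overset{d}{\longrightarrow}}
\def\T{{\scriptscriptstyle \top}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{An elementary proof of the limit theorems for maximum likelihood
abundance estimation with covariates missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Liu, Li, Qin and Zhu estimate abundance by empirical likelihood from
capture-recapture data with covariates missing at random.
Under an integrability condition and a nonsingularity condition, their main theorem
gives a normal limit for the estimator and chi-square limits for the likelihood ratios.
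We give an elementary proof.
A change of weights splits the profile log-likelihood exactly into a multinomial
log-likelihood, a concave conditional log-likelihood and an ordinary empirical
log-likelihood ratio. The three scores are uncorrelated, which gives the limit laws,
and separate bounds on the three terms locate the maximizer.
The printed statement needs two corrections.
It contains a redundant coordinate, whose removal lowers the degrees of freedom of the
joint ratio by one and leaves the $\chi^2_1$ limit for the abundance unchanged.
Also, if covariates can be recorded at only one capture frequency, the regression
coefficient must in general be confined to a neighborhood of its true value.
In all other cases the proof covers the global maximizer.
\end{abstract}

\section{Introduction}

Capture-recapture sampling is the usual way to learn the size, or abundance, of a closed
population that cannot be counted directly. Individuals differ in how easily they are
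caught, and \cite{huggins1989} and \cite{alho1990} described these differences by a
logistic regression on covariates. \cite{liu2017} added an empirical likelihood
\citep{owen1990} for the covariate distribution, and so obtained likelihood ratio
intervals for the abundance. For covariates missing at random, \cite{lee2016} developed
weighting and imputation estimators, and \cite{liu2025a} extended the empirical likelihood
method. The main theorem of the last paper says that its estimator is asymptotically normal
with covariance $W^{-1}$, for an explicit matrix $W$, and that its likelihood ratios have
chi-square limits.

The standard route to such a theorem follows \cite{qin1994}.
One locates a local maximizer and its Lagrange multiplier, expands the likelihood jointly
in the parameters and the multiplier, and eliminates the multiplier.
One then computes the covariance of the resulting score and checks that it equals the
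Schur complement $W$ of the negative Hessian.
Consistency of the global maximizer is a separate problem \citep{liang2023}.
For the related model of two-phase sampling, where the population size is known, there is
a second route through empirical processes and least favorable submodels
\citep{vdv2001, breslow2003}.
The preprint of \cite{liu2025a} prints no proof, although its formula for $W$ reflects the
first route. We have not seen its 2021 journal version or any supplement to it.
Our comparison is therefore with these two routes, and our comments on the statement
concern the preprint.

In this paper we start from an exact identity.
The likelihood does not involve the missingness probabilities, so a proof is free to insert
their true values. Doing so splits the log-likelihood into three familiar terms.
No multiplier equation has to be solved or differentiated, and the score has covariance $W$
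because the three terms come from successive conditioning.
The same identity gives the convergence rate of the global maximizer, with no compactness
assumption. The only limit theorems we need are the law of large numbers, the central limit
theorem and Stirling's formula.

We keep the integrability and nonsingularity hypotheses of \cite{liu2025a} and add no moment
condition. Two corrections to their statement are unavoidable.
First, one parameter and one constraint are redundant and must be removed
(Remark \ref{rem}).
Second, if covariates can be recorded at only one capture frequency, the model need not be
identifiable (Section \ref{sec-ex}). In that case we maximize over a fixed neighborhood of
the true regression coefficient.

Several ingredients are known.
Without missing data, the likelihood is derived from the same three factors
\citep{liu2017, liu2022}, and \cite{liu2025b} work with a complete-case likelihood in which
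the missingness probabilities are estimated.
The change of weights is that of biased sampling \citep{vardi1985, qin1993}, and a related
reduction to a conditional likelihood is due to \cite{scott1997}.
The asymptotics of a multinomial with unknown index go back to \cite{sanathanan1972}.
The quadratic approximation of an empirical likelihood ratio, which we reprove, is due to
\cite{owen1990}; see \cite{peng2018} for locally uniform versions.
Our use of concavity follows \cite{hjort1993}.
What we add is the observation that the three factors remain separate after profiling,
and the proof built on it.

Section 2 gives the model, the identity and the theorems, including the extension to an
always-observed binary covariate. Section 3 contains the proofs, Section 4 the
counterexample, and Section 5 a brief discussion.

\section{Full Likelihood Estimation}

\subsection{Model and Data}

The population consists of $\nu_0$ independent copies of $(Z^*, D^*, R^*)$.
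Here $Z^*\in\mathbb{R}^p$ is a covariate with first component 1, $D^*$ is the number of
captures on $K$ occasions, and $R^*$ indicates that the covariate is recorded.
With $g=g(z;\beta)=1/(1+e^{-\beta^\T z})$, put
$$
f_k(z;\beta)=\binom{K}{k}g^k(1-g)^{K-k}, \qquad k=0,\dots,K.
$$
The model is $\pr(D^*=k\mid Z^*)=f_k(Z^*;\beta_0)$ and, for $k\ge1$,
$\pr(R^*=1\mid Z^*,D^*=k)=h_k$.

Of the $n$ captured individuals, $m$ are complete cases, with data $(D_i,Z_i)$,
$i=1,\dots,m$. For $k=1,\dots,K$, a further $m_k$ were captured $k$ times and have no
recorded covariate. Sums over $i$ always run over the complete cases.
An individual with covariate $z$ is a complete case with probability $\pi(z;\beta_0)$,
where $\pi(z;\beta)=\sum_{k=1}^K h_kf_k(z;\beta)$.

\subsection{Likelihood}

Let the parameter $\gamma_k$ stand for $\pr(D^*=k)$, with true value $\gamma_{k0}>0$.
We take $\alpha=(\gamma_1,\dots,\gamma_K)^\T$, with true value $\alpha_0$, and set
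$\gamma_0=1-\mathbf{1}^\T\alpha$, where $\mathbf{1}$ is a vector of ones.
Write $h=(h_1,\dots,h_K)^\T$ and $U(z;\alpha,\beta)=(f_1,\dots,f_K)^\T-\alpha$, so that
\begin{equation}\label{hU}
h^\T U(z;\alpha,\beta)=\pi(z;\beta)-h^\T\alpha .
\end{equation}
With $m_0=\nu-n$, the profile empirical log-likelihood of \cite{liu2025a} is, up to a
constant,
\begin{align*}
\ell(\nu,\alpha,\beta)={}&\log\binom{\nu}{n}+\sum_{k=0}^K m_k\log\gamma_k
 +\sum_i\log f_{D_i}(Z_i;\beta)\\
&+\max\Big\{\sum_i\log p_i:\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iU(Z_i;\alpha,\beta)=0\Big\}.
\end{align*}
The parameter space is $\nu\in[n,\infty)$, $\gamma_0,\dots,\gamma_K>0$,
$\beta\in\mathbb{R}^p$, and $\max\emptyset=-\infty$.

Sort the population into cells. Cell $0$ holds the uncaptured individuals, cell $k$ the
incomplete cases with $k$ captures, and cell $K+1$ the $m_{K+1}=m$ complete cases.
The cell probabilities are
$$
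q_0=\gamma_0,\qquad q_k=(1-h_k)\gamma_k\quad(1\le k\le K),\qquad q_{K+1}=h^\T\alpha .
$$
A cell with $h_k=1$ is empty and is omitted throughout. Finally, put $\psi=U/\pi$.

\begin{lemma}\label{lem-split}
If $h\ne0$ and $m\ge1$, then $\ell=\ell_1+\ell_2+\ell_3$ up to a term free of the
parameters, where
\begin{align*}
\ell_1(\nu,\alpha)&=\log\binom{\nu}{n}+\sum_{k=0}^{K+1}m_k\log q_k,
\qquad\qquad
\ell_2(\beta)=\sum_i\log\frac{f_{D_i}(Z_i;\beta)}{\pi(Z_i;\beta)},\\
\ell_3(\alpha,\beta)&=\max\Big\{\sum_i\log w_i:\ w_i>0,\ \sum_iw_i=m,\
 \sum_iw_i\psi(Z_i;\alpha,\beta)=0\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
Put $w_i=mp_i\pi(Z_i;\beta)/h^\T\alpha$.
The constraints $\sum_ip_iU=0$ and $\sum_iw_i\psi=0$ are equivalent.
Under them, \eqref{hU} gives $\sum_iw_i=m\sum_ip_i$, so the feasible sets correspond.
Now substitute
$\log p_i=\log w_i+\log q_{K+1}-\log\pi(Z_i;\beta)-\log m$.
\end{proof}

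The three terms describe the cell counts, the $D_i$ given the $Z_i$, and the $Z_i$ given
the cell counts.

\subsection{Estimation and asymptotics}

Let $(\hat\nu,\hat\alpha,\hat\beta)$ be any maximizer of $\ell$, and let
$$
R(\nu,\alpha,\beta)=2\{\ell(\hat\nu,\hat\alpha,\hat\beta)-\ell(\nu,\alpha,\beta)\},
\qquad R'(\nu)=\inf_{\alpha,\beta}R(\nu,\alpha,\beta).
$$
Functions inside $\e$ are evaluated at $(Z^*;\alpha_0,\beta_0)$ unless arguments are shown.
Dots denote derivatives in $\beta$, and $x^{\otimes2}=xx^\T$.
Put $\rho=h^\T\alpha_0=\e\pi$ and
$H=\gamma_{00}^{-1}\mathbf{1}^{\otimes2}+\diag\{(1-h_k)/\gamma_{k0}\}_{k=1}^K$.
Define the blocks $V_{ij}=V_{ji}^\T$ by $V_{31}=0$, $V_{41}=0$ and
\begin{align*}
V_{11}&=\gamma_{00}^{-1}-1, & V_{21}&=\gamma_{00}^{-1}\mathbf{1},\\
V_{22}&=H-\e(1/\pi)\,h^{\otimes2}, & V_{32}&=\e(\dot\pi/\pi)\,h^\T,\\
V_{33}&=\e\{\ddot\pi-\dot\pi^{\otimes2}/\pi+Kg(1-g)\pi Z^{*\otimes2}\}, &
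V_{42}&=-\rho\{I_K-\e(U/\pi)\,h^\T\},\\
V_{43}&=\rho\,\e(\partial U/\partial\beta^\T-U\dot\pi^\T/\pi), &
V_{44}&=-\rho^2\,\e(U^{\otimes2}/\pi),
\end{align*}
and let $W=(V_{ij}-V_{i4}V_{44}^{-1}V_{4j})_{1\le i,j\le3}$.

\begin{theorem}\label{thm1}
Assume that $\e\{1/\pi(Z^*;\beta)\}<\infty$ for all $\beta$ near $\beta_0$, and that $W$
is defined (that is, $V_{44}$ is invertible) and nonsingular.
If at least two of $h_1,\dots,h_K$ are positive, optimize over the whole parameter space.
Otherwise restrict $\beta$ to $\|\beta-\beta_0\|\le\epsilon$, with $\epsilon>0$ fixed and
sufficiently small.
As $\nu_0\to\infty$, a maximizer exists with probability tending to one, and
\begin{itemize}
\item[(a)] $\sqrt{\nu_0}\{\log(\hat\nu/\nu_0),\,(\hat\alpha-\alpha_0)^\T,\,
(\hat\beta-\beta_0)^\T\}^\T\convergeto N(0,W^{-1})$;
\item[(b)] $R(\nu_0,\alpha_0,\beta_0)\convergeto\chi^2_{K+p+1}$ and
$R'(\nu_0)\convergeto\chi^2_1$.
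\end{itemize}
\end{theorem}

In particular, comparing $R'(\nu)$ with a $\chi_1^2$ quantile gives a confidence set for
the abundance with the right limiting coverage.

\begin{remark}\label{rem}
\cite{liu2025a} include $\gamma_0$ in $\alpha$ and $f_0-\gamma_0$ in $U$, and state
$K+p+2$ degrees of freedom.
At the true parameter the components of their $U$ sum to zero, so their $V_{44}$ is always
singular. A generalized inverse does not rescue the statement, because
$\sum_{k=0}^K\hat\gamma_k=1$ rules out a nonsingular normal limit.
Our blocks are theirs with this redundancy removed: multiply each block on its $\alpha$
side by $J=(-\mathbf{1},I_K)^\T$ or $J^\T$, and delete the row or column of
$f_0-\gamma_0$. In their notation, $J^\T H_1=-h$, $J^\T H_2J=H$ and $\lambda_{00}=-1/\rho$.
The removal changes neither the estimator nor the ratios, and (a) gives the joint limit
with $\hat\gamma_0=1-\mathbf{1}^\T\hat\alpha$.
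\end{remark}

\subsection{An extension}

Suppose that $Z^*$ has a binary component $X^*$ that is observed for every captured
individual, with $0<\pr(X^*=1)<1$, and that
$\pr(R^*=1\mid Z^*,D^*=k)=h_{jk}$ when $X^*=j$.
Index $\alpha$, $h$, $U$ and the cells of incomplete cases by the $2K$ pairs $(j,k)$, using
$f_{jk}(z;\beta)=I(x=j)f_k(z;\beta)$ and $\gamma_{jk}=\pr(X^*=j,D^*=k)$.
The formulas above then define $\pi_e$, $\ell_e$,
$(\hat\nu_e,\hat\alpha_e,\hat\beta_e)$, $R_e$, $R'_e$ and $W_e$.

\begin{theorem}\label{thm2}
Assume that $\e\{1/\pi_e(Z^*;\beta)\}<\infty$ for all $\beta$ near $\beta_0$, and that
$W_e$ is defined and nonsingular.
If for each $j$ at least two of $h_{j1},\dots,h_{jK}$ are positive, optimize over the whole
parameter space. Otherwise restrict $\beta$ as in Theorem \ref{thm1}.
As $\nu_0\to\infty$, a maximizer exists with probability tending to one, and
\begin{itemize}
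\item[(a)] $\sqrt{\nu_0}\{\log(\hat\nu_e/\nu_0),\,(\hat\alpha_e-\alpha_0)^\T,\,
(\hat\beta_e-\beta_0)^\T\}^\T\convergeto N(0,W_e^{-1})$;
\item[(b)] $R_e(\nu_0,\alpha_0,\beta_0)\convergeto\chi^2_{2K+p+1}$ and
$R'_e(\nu_0)\convergeto\chi^2_1$.
\end{itemize}
\end{theorem}

\section{Proofs}

Assume the hypotheses of Theorem \ref{thm1}.
Write $\theta=(\log(\nu/\nu_0),\alpha,\beta)$, with true value $\theta_0$, and
$t=(\tau,a,b)=\sqrt{\nu_0}(\theta-\theta_0)$, both as column vectors.
For a positive definite matrix $\Sigma$, let $|x|_\Sigma^2=x^\T\Sigma^{-1}x$.

\subsection{Preliminaries}

The integrability hypothesis supplies all the moments we need.
The ratios $\varphi_k=f_k/\pi$, $0\le k\le K$, are functions of $s=\beta^\T z$ and sum to
$1/\pi$. A prime on such a function denotes its derivative in $s$.

\begin{lemma}\label{lem-env}
For some $\epsilon_0>0$, the function
$M(z)=\sup_{\|\beta-\beta_0\|\le\epsilon_0}\sum_{k=0}^K(\varphi_k+\|z\|^2|\varphi_k'|)$
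satisfies $\e(\pi M^2)<\infty$.
\end{lemma}

\begin{proof}
Write $s_0=\beta_0^\T z$ and $\pi_0=\pi(z;\beta_0)$.
Since $\varphi_k=\binom Kk e^{ks}/\sum_jh_j\binom Kj e^{js}$, we have
$|\varphi_k'|\le K\varphi_k$, and hence
$$
\pi_0M^2\le(1+K\|z\|^2)^2e^{2K\epsilon_0\|z\|}/\pi_0 .
$$
Let $k_1$ and $k_2$ be the least and greatest $k$ with $h_k>0$.
Then $1/\pi$ is within constant factors of $e^{-k_1s}+e^{(K-k_2)s}$.
Apply the hypothesis at the vertices of a small cube $\beta_0+[-2\delta,2\delta]^p$.
It shows that $e^{-k_1s_0+2\delta\|z\|}$ is integrable, and so is
$e^{(K-k_2)s_0+2\delta\|z\|}$ if $k_2<K$.
Thus $e^{\delta\|z\|}/\pi_0$ is integrable if $k_2<K$, and is integrable over
$\{k_1s_0\le\delta\|z\|\}$ if $k_2=K$.
With $\epsilon_0=\delta/(3K)$, the same holds for $\pi_0M^2$.

There remains the set $\{k_1s_0>\delta\|z\|\}$ when $k_2=K$. On it $s\ge2\epsilon_0\|z\|$.
Each $\varphi_k$ is a ratio of polynomials in $e^{-s}$ with denominator at least $h_K>0$.
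So $\varphi_k=O(1)$ and $\varphi_k'=O(e^{-s})$, and $M$ is bounded on this set.
\end{proof}

{\it The multinomial term} \quad
Let $d(x,y)=y-x-x\log(y/x)$, with $d(0,y)=y$.
From $\log u\le2(\sqrt u-1)$ and Taylor's formula,
\begin{equation}\label{dev}
d(x,y)\ge(\sqrt x-\sqrt y)^2,\qquad d(x,y)=\{1+o(1)\}\frac{(x-y)^2}{2y}
\quad\text{as } x/y\to1 .
\end{equation}
Let $\sigma(x)=\log\Gamma(x+1)-x\log x+x$ and $r(\nu)=\sigma(\nu)-\sigma(\nu-n)$.
Since $\sum_km_k=\nu=\sum_k\nu q_k$, we have, up to a term free of the parameters,
\begin{equation}\label{l1}
\ell_1=r(\nu)-\sum_kd(m_k,\nu q_k).
\end{equation}
By Stirling's formula, $\sigma(x)-\frac12\log(x+1)$ is bounded on $[0,\infty)$ and
converges at infinity. Hence
\begin{equation}\label{stir}
\sup_{\nu\ge n}|r(\nu)|=O(\log\nu_0),\qquad
r(\nu)=-\tfrac12\log\gamma_{00}+o_p(1)\ \text{ uniformly for } \nu/\nu_0=1+o_p(1).
\end{equation}
Let $Q=\diag(q_k)$ at $\theta_0$, and let $\xi(\theta)$ be the vector of residuals
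$\nu_0^{-1/2}(m_k-\nu q_k)$.
Then $\xi(\theta)+\sqrt{\nu_0}\,G(\theta)$ is free of $\theta$, where
$G_k(\theta)=(\nu/\nu_0)\{q_k-I(k=0)\}$ is a fixed smooth function of $\theta$.
Let $A$ be the Jacobian of $G$ at $\theta_0$.
As $\sum_kG_k=0$, we have $\mathbf{1}^\T A=0$.

\medskip
{\it The conditional term} \quad
Given its covariate, a complete case has $k$ captures with probability $h_k\varphi_k$.
This is an exponential family in $s$ with cumulant function $\log\pi+K\log(1+e^s)$,
mean $\mu=\sum_{k\ge1}kh_k\varphi_k$ and variance $\mu'$.
So $\ell_2$ is concave, with Hessian $-\sum_i\mu'(\beta^\T Z_i)Z_i^{\otimes2}$.
Differentiating the cumulant function twice gives
$V_{33}=\e(\pi\mu'Z^{*\otimes2})$.
The normalized score is $S=\nu_0^{-1/2}\sum_i\{D_i-\mu(\beta_0^\T Z_i)\}Z_i$.

\medskip
{\it The empirical likelihood term} \quad
Let $\zeta(\theta)=\nu_0^{-1/2}\sum_i\psi(Z_i;\alpha,\beta)$ and
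$$
\Omega=\e(\pi\psi^{\otimes2})=-V_{44}/\rho^2,\qquad
B=\e(\pi\,\partial\psi/\partial\theta^\T)=(0,\,-I_K,\,V_{43}/\rho).
$$
The matrix $\Omega$ is positive definite because $V_{44}$ is invertible.

\medskip
Near $\theta_0$, the functions $\psi^{\otimes2}$, $\partial\psi/\partial\theta^\T$ and
$\mu'z^{\otimes2}$ are continuous in $\theta$ and bounded by a multiple of $M^2$.
For any such $\phi$, the law of large numbers over the $\nu_0$ individuals and dominated
convergence give
\begin{equation}\label{lln}
\sup_{\|\theta-\theta_0\|\le\eta}
\Big\|\nu_0^{-1}\sum_i\phi(Z_i;\theta)-\e(\pi\phi)\Big\|\le\omega(\eta)+o_p(1).
\end{equation}
Here and below, $\omega$ denotes a nonrandom function with $\omega(\eta)\to0$ as
$\eta\to0$. Write $\xi=\xi(\theta_0)$ and $\zeta=\zeta(\theta_0)$.
By the mean value inequality, uniformly for $\|\theta-\theta_0\|\le\eta$,
\begin{equation}\label{lin}
\|\xi(\theta)-\xi+At\|+\|\zeta(\theta)-\zeta-Bt\|\le\{\omega(\eta)+o_p(1)\}\|t\| .
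\end{equation}

The next lemma shows that $W$ splits in the same way as $\ell$.

\begin{lemma}\label{lem-W}
We have $t^\T Wt=|At|_Q^2+b^\T V_{33}b+|Bt|_\Omega^2$, and $W$ is positive definite.
If at least two $h_k$ are positive, then $V_{33}$ is positive definite too.
\end{lemma}

\begin{proof}
Put $c=h^\T a/\rho$. The entries of $At$ are $\tau(\gamma_{00}-1)-\mathbf{1}^\T a$ for
cell $0$, $(1-h_k)(\tau\gamma_{k0}+a_k)$ for cell $k$, and $\rho(\tau+c)$ for cell $K+1$.
Therefore
$$
|At|_Q^2=V_{11}\tau^2+2\tau V_{12}a+a^\T Ha+\rho c^2 .
$$
From \eqref{hU} and $\e U=0$,
$$
\Omega h=-\rho\,\e(U/\pi),\qquad h^\T\Omega h=\rho^2\e(1/\pi)-\rho,\qquad
h^\T Bt=\rho\{b^\T\e(\dot\pi/\pi)-c\}.
$$
So $V_{42}a+V_{43}b=\rho(Bt-c\,\Omega h)$, and the terms of $t^\T Wt$ containing
$V_{44}^{-1}$ sum to
$$
|Bt-c\,\Omega h|_\Omega^2=|Bt|_\Omega^2+\rho c^2+(h^\T a)^2\e(1/\pi)-2b^\T V_{32}a .
$$
The other terms are
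$V_{11}\tau^2+2\tau V_{12}a+a^\T V_{22}a+2b^\T V_{32}a+b^\T V_{33}b$.
Adding gives the identity, so the nonsingular matrix $W$ is positive definite.

If two $h_k$ are positive, then $\mu'>0$, and $b^\T V_{33}b=0$ forces $b^\T Z^*=0$ almost
surely. Then $V_{43}b=0$, so $t=(0,0,b)$ has $t^\T Wt=0$, and $b=0$.
\end{proof}

\subsection{Local expansion}

\begin{lemma}\label{lem-local}
The vectors $\xi$, $S$ and $\zeta$ are $O_p(1)$. Uniformly for bounded $t$,
\begin{align}
\textstyle\sum_kd(m_k,\nu q_k)&=\tfrac12|\xi-At|_Q^2+o_p(1),\label{e1}\\
\ell_2(\beta)-\ell_2(\beta_0)&=b^\T S-\tfrac12b^\T V_{33}b+o_p(1),\label{e2}\\
\ell_3(\alpha,\beta)&=-\tfrac12|\zeta+Bt|_\Omega^2+o_p(1),\label{e3}
\end{align}
and, for a random vector $T\convergeto N(0,W)$,
\begin{equation}\label{lan}
\ell(\theta)-\ell(\theta_0)=t^\T T-\tfrac12t^\T Wt+o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
The vector $(\xi,S,\zeta)$ is a normalized sum of $\nu_0$ independent and identically
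distributed contributions, one from each individual.
The contribution to $\xi$ is centered and depends only on the cell.
The contribution to $\zeta$ depends only on the cell and $Z^*$, and has mean zero given the
cell because $\e(\pi\psi)=\e U=0$.
The contribution to $S$ has mean zero given the cell and $Z^*$.
Hence $\xi$, $S$ and $\zeta$ are centered, uncorrelated and jointly asymptotically normal.
Their covariances are $Q-(Q\mathbf{1})^{\otimes2}$, $V_{33}$ and $\Omega$.

Now \eqref{e1} follows from \eqref{dev} and \eqref{lin}, and \eqref{e2} from Taylor's
formula and \eqref{lln}.

For \eqref{e3}, put $y_i=\nu_0^{-1/2}\psi(Z_i;\alpha,\beta)$, and let
$v_i=y_i^\T(\sum_jy_j^{\otimes2})^{-1}\sum_jy_j$ be the least squares fit of the constant 1
on the $y_i$. Then $\sum_i(1-v_i)y_i=0$, and by \eqref{lln} and \eqref{lin},
$$
\chi:=\sum_iv_i=\sum_iv_i^2=|\zeta+Bt|_\Omega^2+o_p(1).
$$
Lemma \ref{lem-env} implies $\max_iM(Z_i)=o_p(\sqrt{\nu_0})$, so $\max_i|v_i|=o_p(1)$.
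When $\max_i|v_i|<1$, the weights $(1-v_i)/(1-\chi/m)$ are feasible, which bounds $\ell_3$
from below. Every feasible $w$ satisfies $\sum_iw_i(1+v_i)=m$, so
$\sum_i\log\{w_i(1+v_i)\}\le0$, which bounds $\ell_3$ from above.
Using $-m\log(1-\chi/m)\ge\chi$, we get
$$
\chi+\sum_i\log(1-v_i)\le\ell_3\le-\sum_i\log(1+v_i).
$$
Both sides equal $-\chi/2+o_p(1)$, proving \eqref{e3}.

By Lemma \ref{lem-split}, \eqref{l1}, \eqref{stir} and Lemma \ref{lem-W}, the three
expansions add up to \eqref{lan} with
$$
t^\T T=(At)^\T Q^{-1}\xi+b^\T S-(Bt)^\T\Omega^{-1}\zeta .
$$
Since $\mathbf{1}^\T A=0$, this has variance
$|At|_Q^2+b^\T V_{33}b+|Bt|_\Omega^2=t^\T Wt$.
\end{proof}

\subsection{Location of the maximizers}

Let $\Theta^*=\{\theta:\ell(\theta)\ge\ell(\theta_0)\}$, within the parameter space
specified in Theorem \ref{thm1}.

\begin{lemma}\label{lem-rate}
We have $\sup_{\Theta^*}\|t\|=O_p(1)$.
\end{lemma}

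\begin{proof}
Let $\bar b$ be the orthogonal projection of $b$ on the column space of $V_{33}$.
In the unrestricted case, $\bar b=b$ by Lemma \ref{lem-W}.
In either case, $\ell_2$ depends on $b$ only through $\bar b$.
Indeed, if $V_{33}b=0$, then almost surely each complete case has $b^\T Z_i=0$ or only one
possible value of $D_i$.

By \eqref{e2}, the inequality $\ell_2(\beta_0)-\ell_2(\beta)\ge\|\bar b\|$ holds on a
sufficiently large sphere $\|\bar b\|=c$, with probability as close to one as we wish for
large $\nu_0$. By concavity it then holds outside the sphere.
Inside the sphere both sides are $O_p(1)$.
Thus $\ell_2(\beta_0)-\ell_2(\beta)\ge\|\bar b\|-O_p(1)$ uniformly over
$\beta\in\mathbb{R}^p$.
Combine this with Lemma \ref{lem-split} and \eqref{l1}, and evaluate \eqref{stir},
\eqref{e1} and \eqref{e3} at $\theta_0$. On $\Theta^*$ we obtain
\begin{equation}\label{key}
\sum_kd(m_k,\nu q_k)+\|\bar b\|+\sum_id(1,w_i)\le r(\nu)+O_p(1).
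\end{equation}
Here $w$ is the optimal weight vector in $\ell_3$, so that $-\ell_3=\sum_id(1,w_i)$.
Every term on the left is nonnegative.

Let $L=\log\nu_0$ or $L=1$. We claim that if $r(\nu)=O_p(L)$ uniformly on $\Theta^*$, then
$t=O_p(L)$ uniformly on $\Theta^*$. This suffices. By \eqref{stir} the claim applies with
$L=\log\nu_0$ and gives $\nu/\nu_0=1+o_p(1)$. By \eqref{stir} again, it then applies with
$L=1$.

In proving the claim, all bounds are uniform on $\Theta^*$ and hold with probability tending
to one, and $C$ denotes nonrandom constants free of $\epsilon\le\epsilon_0$.
We have $\|\beta-\beta_0\|\le\epsilon$, by \eqref{key} in the unrestricted case and by
definition otherwise.
By \eqref{key} and \eqref{dev}, $\sum_i(\sqrt{w_i}-1)^2=O_p(L)$.
Since $w_i-1=2(\sqrt{w_i}-1)+(\sqrt{w_i}-1)^2$, this gives $\|w-\mathbf{1}\|=O_p(L)$.
The Cauchy--Schwarz inequality and Lemma \ref{lem-env} now yield
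\begin{equation}\label{cs}
\nu_0^{-1/2}\sum_i|w_i-1|\,M(Z_i)=O_p(L).
\end{equation}
The constraint in $\ell_3$ can be written as
$$
(\alpha-\alpha_0)\sum_i\frac{w_i}{\pi(Z_i;\beta)}=\sum_iw_i\psi(Z_i;\alpha_0,\beta).
$$
The sum on the left is at least $m$, and $m/\nu_0=\rho+O_p(\nu_0^{-1/2})$.
On the right, use \eqref{cs} to replace $w_i$ by 1, and the mean value inequality with
Lemma \ref{lem-env} to replace $\beta$ by $\beta_0$.
This gives $\|a\|\le C\|b\|+O_p(L)$.
Next, cell $K+1$ in \eqref{key} gives $(\sqrt{\nu h^\T\alpha}-\sqrt m)^2=O_p(L)$, so
$\tau=-\sqrt{\nu_0}\log(h^\T\alpha/\rho)+O_p(L)$.
For small $\epsilon$ we have $h^\T\alpha\ge\rho/2$, and therefore
\begin{equation}\label{tb}
\|t\|\le C\|b\|+O_p(L).
\end{equation}
In the unrestricted case $b=\bar b=O_p(L)$, and the claim follows.

In the restricted case, \eqref{tb} gives $\|\theta-\theta_0\|\le C\epsilon$.
Then $\xi(\theta)=O_p(L)$ by \eqref{key}, because
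$(m_k-\nu q_k)^2\le4\nu\,d(m_k,\nu q_k)$.
Also $\zeta(\theta)=O_p(L)$ by \eqref{cs} and the constraint in $\ell_3$.
So \eqref{lin} and \eqref{key} give
$$
\|At\|+\|\bar b\|+\|Bt\|\le\{\omega(C\epsilon)+o_p(1)\}\|t\|+O_p(L).
$$
By Lemma \ref{lem-W} the left side is a norm of $t$, so the claim follows once $\epsilon$
is small enough.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
Before profiling, with $\gamma_k=\sum_ip_if_k(Z_i;\beta)$, the likelihood is continuous in
$(\nu,\beta,p_1,\dots,p_m)$, and the $p_i$ range over a compact simplex.
By Lemma \ref{lem-rate}, with probability tending to one it therefore attains both its
overall maximum and its maximum subject to $\nu=\nu_0$.
Both maximizers lie in $\Theta^*$, so both have $t=O_p(1)$.

Put $\Delta=W^{-1}T\convergeto N(0,W^{-1})$. Then \eqref{lan} reads
$$
2\{\ell(\theta)-\ell(\theta_0)\}=\Delta^\T W\Delta-(t-\Delta)^\T W(t-\Delta)+o_p(1).
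$$
Comparing the maximizer $\hat t$ with $t=\Delta$ gives $\hat t=\Delta+o_p(1)$, which is (a).
It follows that $R(\nu_0,\alpha_0,\beta_0)=\Delta^\T W\Delta+o_p(1)$, where $\Delta$ has
dimension $K+p+1$. The same comparison within the hyperplane $\tau=0$ gives
$$
R'(\nu_0)=\min_{t:\,\tau=0}(t-\Delta)^\T W(t-\Delta)+o_p(1)
=\Delta_1^2/(W^{-1})_{11}+o_p(1).
$$
This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Identity \eqref{hU}, and hence Lemma \ref{lem-split}, holds with the index $(j,k)$.
On the set $\{x=j\}$, the function $\pi_e$ is $\pi$ with $h_k=h_{jk}$.
So Lemma \ref{lem-env} and the exponential family description of $\ell_2$ apply on each of
the two sets. In particular, $\mu'>0$ everywhere if for each $j$ two of the $h_{jk}$ are
positive. The remaining steps are unchanged, with $\alpha$ of dimension $2K$.
\end{proof}

\section{An example}\label{sec-ex}

We show that the restriction on $\beta$ in Theorem \ref{thm1} cannot be dropped when only
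one $h_k$ is positive. Take $K=3$, $h=(0,0,1)^\T$ and $Z^*=(1,Y^*)^\T$.
For $\kappa=\pm1$, let $\beta_0=(0,\kappa)^\T$ and let $Y^*$ have density proportional to
$(1+e^{-\kappa y})^3e^{-y^2/2}$.
The law of $\kappa Y^*$, and hence that of $D^*$, does not depend on $\kappa$.
Among complete cases, $Y^*$ is standard normal for either sign.
The data therefore have the same law in the two models, and no estimator of $\beta$ is
consistent in both.

Yet both models satisfy the hypotheses. Integrability follows from the Gaussian tails.
The matrix $\Omega$ is positive definite because $1,f_1,f_2,f_3$ are linearly independent
polynomials in $g$, and $g(Z^*;\beta_0)$ has a continuous distribution.
So the identity of Lemma \ref{lem-W} holds, and $t^\T Wt=0$ implies $At=0$ and $Bt=0$.
The first equation gives $a=-\tau\alpha_0$.
The second then says that the vector with entries $\e(\pi\varphi_k'\,b^\T Z^*)$, $k=1,2,3$,
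is a multiple of $\alpha_0$. As $\varphi_3=1$, that vector is zero.
For $k=1,2$ we have $\varphi_k=3e^{(k-3)s}$, and normal integration gives
$b_1+(k-3)\kappa b_2=0$. Hence $b=0$, then $a=0$ from $Bt=0$, and finally $\tau=0$.
Thus $W$ is nonsingular.

\section{Discussion}

The proof rests on one change of weights, after which the expansion, the covariance of the
score and the convergence rate can be read from three separate terms.
The splitting also makes the matrix conditions of Theorem \ref{thm1} easy to check.
Suppose that the integrability condition holds, that two $h_k$ are positive, that the
components of $Z^*$ are linearly independent, and that $\beta_0^\T Z^*$ has at least $K+1$
support points.
Then $V_{33}$ is positive definite. So is $\Omega$, because a nonzero polynomial of degree
at most $K$ has at most $K$ roots.
By the identity in Lemma \ref{lem-W}, $t^\T Wt=0$ forces $b$, $a$ and $\tau$ to vanish in
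turn, so $W$ is nonsingular.

The argument uses finitely many cells. We have not treated missingness that depends on a
continuous covariate, the setting of \cite{liu2025b}.

\end{document}
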